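# Lifting Many Random Walkers: Optimal Mixing, Random Matching, and Distributed ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed ADMM is a lifting of gradient descent with negative probabilities, and it accelerates even on graphs where no Markov lifting of a random walk does. We ask how many walkers it takes to do the same with genuine probabilities. For every graph and every $k$, we determine the smallest total variation mixing time of a lifting of $k$ unlabeled walkers, up to a logarithmic factor independent of $k$. It is the cost of a random matching problem on the graph. On the cycle, the torus and the barbell we find it up to constants. One walker per edge always suffices to match ADMM, and the barbell needs that many. We also construct a local lifting whose linearized drift is exactly ADMM.

## I. Introduction

A lifting replaces each state of a Markov chain by several copies, in the hope that the larger chain mixes faster [1]. If $S$ is the $0$–$1$ matrix that assigns copies to states, the transition matrices and stationary distributions must obey

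$$\pi=S^\top\hat\pi,\qquad D_\pi M=S^\top D_{\hat\pi}\hat M S, \tag{1}$$

where $D_\pi=\operatorname{diag}(\pi)$. We work in continuous time. There a *lifting* is a Markov process whose projection, in equilibrium, has the law of the base chain and makes each transition with the same mean frequency. For finite chains this is (1) applied to $I+\varepsilon\mathcal L$, where $\mathcal L$ is the generator and $\varepsilon$ is small.

The *mixing time* is the time needed to come within total variation $1/4$ of equilibrium from every initial state. The *relaxation time* is the time needed to contract all mean-zero functions by $1/e$ in $L^2$, as in [4].

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a connected simple graph with at least three vertices. Denote its degrees by $d_i$, its degree matrix by $D$ and its Laplacian by $L$, and put $m=2|\mathcal E|$. Gradient descent (GD) for

$$\min_z\ \tfrac12\sum_{(i,j)\in\mathcal E}(z_i-z_j)^2 \tag{2}$$

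becomes $\dot z=-\Delta z$, with $\Delta=D^{-1}L$, once it is normalized by the degrees. The matrix $-\Delta$ generates the random walk on $\mathcal G$, with stationary law $\pi_i=d_i/m$. If $0=\omega_0<\omega_1\le\omega_2\le\cdots$ are the eigenvalues of $\Delta$, the walk has relaxation time $H=1/\omega_1$.

França and Bento [2] showed that distributed ADMM and GD satisfy (1), except that the lifted matrix may have negative entries. They conjectured a square root speedup on every graph, and later proved it [3]. The speedup holds even on the barbell, where a genuine lifting of the walk gains at most a constant factor. Negative probabilities therefore appear to be essential.

However, GD also describes the mean density of $k$ independent walkers. Let $\eta_i$ count the walkers at $i$. Then $\eta$ is a Markov chain with multinomial stationary law $\mu_k$, and its relaxation time is still $H$. In any lifting of this chain a walker makes on average one move per unit time, so time measures the work per walker. We ask:

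*How fast can a genuine lifting of $k$ walkers mix, and how large must $k$ be to match ADMM?*

It matters that the walkers are unlabeled. A lifting of labeled walkers is also a lifting of the first one, so it inherits the one-walker bound.

Section II reviews earlier work. Section III answers the question for every graph and every $k$. Section IV realizes ADMM itself as the mean of a local lifting, and Section V lists what remains open. Proofs are in the Appendix. Throughout, $c$ and $C$ are positive universal constants, and $a\asymp b$ means $cb\le a\le Cb$.

## II. Related Work

Following the example of Diaconis, Holmes and Neal [5], Chen, Lovász and Pak [1] characterized the best lifting of a chain by a multicommodity flow problem. Our Theorem 1 with $k=1$ is a continuous time form of their result, and we use their method of turning flows into liftings. For $k$ walkers their flow problem lives on the space of configurations. Their conductance estimate of it loses a factor $\log(1/\min\mu_k)\ge k$. We reduce the problem to one on $\mathcal G$. The interpolation that does so adapts an idea from the work of Ivanisvili, van Handel and Volberg on Pisier's inequality [6].

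The conductance barrier can be avoided by relaxing (1) or by restricting the initial state [7, 8]. We do neither. Particular many-particle liftings, such as the lifted TASEP, have been studied on the ring [9]. We know of no earlier determination of the best many-particle lifting on a general graph.

The process in Section IV is a many-walker relative of self-repelling motions, which also have a Gaussian stationary environment [10, 11]. Its analysis combines the modified norm of Dolbeault, Mouhot and Schmeiser [12] with a graded sector estimate, of the kind used in [10].

## III. The Optimal Lifting of $k$ Walkers

Give the edges lengths $\ell_e\ge0$. For a vector $a$ on $\mathcal V$ with zero sum, define the transport cost

$$\|a\|_\ell=\min\Big\{\sum_e\ell_e|\phi_e|:\ \phi\text{ is a flow with divergence }a\Big\}.$$

Let $\pi^{(r)}$ be the empirical distribution of $r$ independent samples from $\pi$, and put

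$$\mathcal W_r=\max_{\sum_e\ell_e=|\mathcal E|}\mathbb E\,\|\pi^{(r)}-\pi\|_\ell,\qquad \overline{\mathcal W}_k=\frac1k\sum_{r=1}^k\mathcal W_r. \tag{3}$$

Thus $\mathcal W_r$ is the mean distance needed to match $r$ random points to $\pi$, under the worst edge lengths of average one. Let $\mathcal H^\star_k$ be the infimum of the mixing times of all finite liftings of $k$ unlabeled walkers.

**Theorem 1 (Lifting and Matching).** *For every graph and every $k\ge1$,*

$$\tfrac14\,\mathcal W_k\ \le\ \mathcal H_k^\star\ \le\ 3\,\overline{\mathcal W}_k. \tag{4}$$

The two sides are always close, and both are controlled by $H$.

**Theorem 2 (Size of the Matching Cost).** *For every graph and every $k\ge1$,*

$$\overline{\mathcal W}_k\le C\,\mathcal W_k\log|\mathcal E|,\qquad \overline{\mathcal W}_k\le\sqrt{2|\mathcal E|H/k}. \tag{5}$$

*In particular, $\mathcal H^\star_k\le5\sqrt H$ whenever $k\ge|\mathcal E|$.*

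Cuts give simple lower bounds. Let $\mathcal C\subset\mathcal V$ satisfy $1/(3k)\le\pi(\mathcal C)\le1/2$, and spread all the length evenly over its edge boundary $\partial\mathcal C$. Then

$$\mathcal W_k\ge\frac{|\mathcal E|}{|\partial\mathcal C|}\,\mathbb E\big|\pi^{(k)}(\mathcal C)-\pi(\mathcal C)\big|\ge c\,\frac{|\mathcal E|}{|\partial\mathcal C|}\sqrt{\frac{\pi(\mathcal C)}k}. \tag{6}$$

The last step applies $\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}$ to a centered binomial variable. We now evaluate (4) on the three graphs examined numerically in [2].

**Cycle and Barbell Graphs.** Route $\pi^{(r)}-\pi$ along a spanning tree. Each edge carries the discrepancy of one vertex set, whose mean absolute value is at most $1/(2\sqrt r)$. Hence $\mathcal W_r\le|\mathcal E|/(2\sqrt r)$. Both graphs have a balanced cut with at most two edges, so (4) and (6) give

$$\mathcal H_k^\star\asymp|\mathcal E|/\sqrt k\qquad\text{for all }k\ge1. \tag{7}$$

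On the cycle $H\asymp|\mathcal E|^2$, and one walker already attains order $\sqrt H$. On the barbell $H\asymp|\mathcal E|$, and lifting gains a factor of order $\sqrt k$. Matching ADMM there requires $k\ge c|\mathcal E|$, so the threshold in Theorem 2 is sharp.

**Torus Graph.** The expectation in (3) is concave in $\ell$ and the square torus is edge transitive, so $\ell\equiv1$ is optimal. For $r$ uniform points in the unit square, the Ajtai–Komlós–Tusnády theorem [13] says that the mean transport distance to the uniform law is $\asymp\sqrt{\log(r+1)/r}$.

The same holds on the flat torus. Gluing the sides of a square decreases distances, and so does folding the torus onto a square of half the side. Rescale the side to $\sqrt{|\mathcal V|}$ and round to the lattice. Rounding changes the $\ell^1$ transport cost by at most $2$, which is negligible for $r\le|\mathcal V|$ as $|\mathcal V|\to\infty$. Therefore

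$$\mathcal H_k^\star\asymp\sqrt{|\mathcal V|\log(k+1)/k}\qquad\text{for }1\le k\le|\mathcal V|. \tag{8}$$

The cut bound (6) does not detect this logarithm.

## IV. ADMM as the Mean of a Lifting

The liftings in Theorem 1 are centrally coordinated. We now give a local one, driven by the dual variable of ADMM.

Index $\mathbb R^m$ by the pairs $e_i=(e,i)$ with $i\in e$. From now on $S$ copies $z_i$ to every $e_i$. For $e=(i,j)$ let $(Qx)_{e_i}=x_{e_i}-x_{e_j}$, so that $L=S^\top QS$. For a penalty $\rho>0$ put

$$A=(I+Q/\rho)^{-1}=I-Q/(2+\rho),\qquad B=SD^{-1}S^\top .$$

ADMM for (2), with relaxation $\gamma$, iterates the matrix $T_A=I-\gamma(A+B-2BA)$ on the vector $\mathbf n=Sz-u$, where $u\in U=\ker B$ [2, Theorem 1]. The entry $(e_i,e_j)$ of $T_A$ is $\gamma(2/d_i-1)/(2+\rho)$, which is negative whenever $d_i\ge3$.

Write $T_A=I-\gamma K/(2+\rho)$. Running ADMM at the ticks of a Poisson clock gives, on average, $\dot{\mathbf n}=-K\mathbf n$. Since $K=BQ+(I-B)((2+\rho)I-Q)$, this reads

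$$\dot z=-\Delta z+D^{-1}S^\top Qu,\qquad \dot u=-Jz-\Gamma u. \tag{9}$$

Here $J=(I-B)QS$, and $\Gamma=(I-B)((2+\rho)I-Q)$ acts on $U$, where it is symmetric and $\Gamma\ge\rho I$.

We replace the primal variable by walkers. Let $\lambda=k/m$, fix $0<\beta\le\sqrt{k/|\mathcal E|}$, and define

$$z_i=\frac{\eta_i/d_i-\lambda}{\sqrt\lambda},\qquad v_{e_i}=\frac{\beta(u_{e_j}-u_{e_i})}{2\sqrt\lambda},\qquad w_e=1+\frac{v_{e_i}^2-\sigma_e^2}{2}. \tag{10}$$

Here $\sigma_e^2\le\beta^2/(2\lambda)\le1$ is the variance of $v_{e_i}$ when $u\sim N(0,I-B)$. Each walker at $i$ crosses $e$ at rate $(w_e+v_{e_i})/d_i$. This rate is nonnegative, because $2(w_e+v_{e_i})=(1+v_{e_i})^2+1-\sigma_e^2$. Meanwhile

$$du=-(\beta Jz+\Gamma u)\,dt+\sqrt{2\Gamma}\,dW, \tag{11}$$

with $W$ a Brownian motion in $U$. All updates involve only neighboring vertices, since the noise can be generated as $\sqrt2(I-B)((2+\rho)I-Q)^{1/2}$ times white noise on $\mathbb R^m$.

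**Theorem 3 (ADMM as a Mean).** *The process $(\eta,u)$ is a lifting of $k$ walkers, with stationary law $\hat\mu=\mu_k\otimes N(0,I-B)$. Suppose $k\ge|\mathcal E|$ and $\beta=1$. In equilibrium, the drift of $\mathbf n=Sz-u$ is $-K\mathbf n$ plus a term orthogonal to all affine functions of $\mathbf n$. Moreover, for every $\mathbf y\in\mathbb R^m$,*

$$\mathbb E\Big[\big(\mathbb E[\mathbf y^\top\mathbf n_t\mid\eta_0,u_0]-\mathbf y^\top e^{-tK}\mathbf n_0\big)^2\Big]\le\frac{mt}{k}\,|\mathbf y|^2. \tag{12}$$

The covariance of $\mathbf n$ is $I-\mathbf 1\mathbf 1^\top/m$. So ADMM describes the limiting time correlations of a genuine Markov process, and its negative probabilities become negative correlations.

The acceleration holds for all observables, linear or not. Let $t_\star$ be the smallest constant such that $(f_i-\pi(f))^2\le t_\star\langle f,\Delta f\rangle_\pi$ for all $f$ and $i$.

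**Theorem 4 (Local Acceleration).** *For every graph, every $k\ge1$ and every admissible $\beta$, the choice $\rho=\beta/\sqrt H$ gives a relaxation time of at most*

$$300\,\big(1+\sqrt H/\beta+2t_\star/k\big). \tag{13}$$

**Corollary 5.** *Choose $\rho$ as in Theorem 4.*

*(a) If $k\ge|\mathcal E|$ and $\beta=1$, the relaxation time is $\asymp\sqrt H$ on every graph.*

*(b) On the barbell, if $k\le|\mathcal E|^2$ and $\beta=\sqrt{k/|\mathcal E|}$, it is at most $C|\mathcal E|/\sqrt k$. No lifting of $k$ walkers has relaxation time below $|\mathcal E|/(5\sqrt k)$.*

## V. Conclusion

The obstruction to lifting on the barbell concerns a single walker. For $k$ unlabeled walkers the limit is set by a random matching cost, and one walker per edge always replaces the negative probabilities of ADMM.

Three questions remain open. We do not know whether the logarithm in (5) is necessary. For the local process we bound the relaxation time, but not the mixing time from a worst initial state. Finally, our times count moves per walker, and we make no claim about liftings of synchronous rounds.

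## Appendix: Proof of Main Results

### A. Preliminaries

Orient the edges. For $e=(i,j)$ write $\nabla_ef=f_i-f_j$ and $\nabla_eu=u_{e_i}-u_{e_j}$. Then $\sum_e(\nabla_ef)^2=m\langle f,\Delta f\rangle_\pi$ and $\sum_e(\nabla_eu)^2\le2|u|^2$.

Every transition of the $k$ walkers has the form $\zeta+\delta_i\to\zeta+\delta_j$, for a unique configuration $\zeta$ of $k-1$ walkers and a unique edge $(i,j)$. Its stationary frequency is

$$\mu_k(\zeta+\delta_i)\,(\zeta_i+1)/d_i=k\,\mu_{k-1}(\zeta)/m. \tag{14}$$

The next lemma is a form of a known bound on hitting times [14].

**Lemma 6.** $H\le t_\star\le m\sqrt{2H}$. *In particular, $H\le2m^2$.*

*Proof.* Averaging the definition of $t_\star$ over $i\sim\pi$ gives the first inequality. For the second, let $\pi(f)=0$ and $f_i>0$. Take a simple path from $i$ to a vertex where $f\le0$, and telescope $\max(f,0)^2$ along it. This gives

$$f_i^2\le\sum_{(a,b)\in\mathcal E}|f_a-f_b|\,(|f_a|+|f_b|)\le\big(m\langle f,\Delta f\rangle_\pi\big)^{1/2}\big(2m\|f\|_\pi^2\big)^{1/2}\le m\sqrt{2H}\,\langle f,\Delta f\rangle_\pi.\qquad\square$$

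### B. Proof of Theorem 1

*Lower bound.* Suppose a lifting is within $1/4$ of equilibrium at time $t$ from every state, and let $\ell$ attain $\mathcal W_k$. Start two copies from independent stationary states. Given these states, the copies can be coupled to agree at time $t$ with probability at least $1/2$. The triangle inequality on that event gives

$$\tfrac12\,\mathbb E\|\eta_0-\eta_0'\|_\ell\le2\,\mathbb E\|\eta_t-\eta_0\|_\ell .$$

By (14), each edge is crossed with frequency $k/|\mathcal E|$, so $\mathbb E\|\eta_t-\eta_0\|_\ell\le kt$. By Jensen's inequality, $\mathbb E\|\eta_0-\eta_0'\|_\ell\ge\mathbb E\|\eta_0-k\pi\|_\ell=k\mathcal W_k$. Hence $t\ge\mathcal W_k/4$.

*Step 1: flows on $\mathcal G$.* Consider rules that assign to each sample $x\in\mathcal V^r$ a flow $\phi^x$ with divergence $\pi^{(r)}-\pi$. The quantity $\sum_e\ell_e\mathbb E|\phi^x_e|$ is convex in the rule and linear in $\ell$. By the minimax theorem, some rule has

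$$\mathbb E|\phi_e^x|\le\mathcal W_r/|\mathcal E|\qquad\text{for every edge }e.$$

*Step 2: flows on configurations.* Fix $\eta$, and list its walkers in uniformly random order as $x_1,\dots,x_k$. Draw $x_1',\dots,x_k'$ independently from $\pi$. Let $\nu_r$ be the law of the configuration $\{x'_1,\dots,x'_r,x_{r+1},\dots,x_k\}$, so that $\nu_0$ is the point mass at $\eta$ and $\nu_k=\mu_k$. Put

$$\zeta_r=\{x'_1,\dots,x'_{r-1},x_{r+1},\dots,x_k\}.$$

Then $\nu_{r-1}$ is the law of $\zeta_r+\delta_{x_r}$, and $\nu_r$ is the law of $\zeta_r+\delta_{x'_r}$. Permuting $x_1,\dots,x_r$ preserves their law and leaves $\zeta_r$ unchanged. With $\pi^{(r)}$ their empirical distribution, we obtain

$$\nu_{r-1}-\nu_r=\mathbb E\Big[\sum_i\big(\pi_i^{(r)}-\pi_i\big)\mathbf 1_{\zeta_r+\delta_i}\ \Big|\ \eta\Big]. \tag{15}$$

For fixed $\zeta$, the configurations $\zeta+\delta_i$ form a copy of $\mathcal G$. On edge $e$ of this copy place the flow

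$$\Phi^\eta(\zeta,e)=\sum_{r=1}^k\mathbb E\big[\mathbf 1\{\zeta_r=\zeta\}\,\phi_e^{(x_1,\dots,x_r)}\ \big|\ \eta\big].$$

By (15), $\Phi^\eta$ has divergence $\mathbf 1_\eta-\mu_k$.

Now let $\eta\sim\mu_k$. Then the $x_l$ are independent samples from $\pi$, so $\zeta_r$ has law $\mu_{k-1}$ and is independent of $x_1,\dots,x_r$. Step 1 gives

$$\sum_\eta\mu_k(\eta)\,|\Phi^\eta(\zeta,e)|\le\mu_{k-1}(\zeta)\sum_{r=1}^k\frac{\mathcal W_r}{|\mathcal E|}=T\,\frac{k\mu_{k-1}(\zeta)}m,\qquad T:=2\overline{\mathcal W}_k. \tag{16}$$

*Step 3: the lifting.* Decompose $\Phi^\eta$ into paths and discard cycles. This gives a random path from $\eta$ whose endpoint has law $\mu_k$, and which uses $(\zeta,e)$ with probability at most $|\Phi^\eta(\zeta,e)|$. Pad all paths to a common length $n$ by repeating their endpoints. Give a path $p=(p_0,\dots,p_n)$ the weight $q(p)=\mu_k(p_0)\Pr(p\mid p_0)/T$.

The lifted chain has a rest state above each $\eta$, and a travel state $(p,s)$ above $p_s$ for each $0\le s\le n$. Give $(p,s)$ stationary mass $\varepsilon q(p)$. Give the rest state above $\eta$ whatever remains of $\mu_k(\eta)$, which is positive for small $\varepsilon$.

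We specify transitions by their stationary frequencies. Frequency $q(p)$ passes from the rest state $p_0$ through $(p,0),\dots,(p,n)$ to the rest state $p_n$. By (14) and (16), this uses at most the frequency available to each base transition. Assign the unused frequency to direct transitions between rest states.

Departures and arrivals along paths both have frequency $\mu_k(\eta)/T$ at $\eta$. So the used frequencies form a circulation, and hence so do the unused ones. The stated masses are therefore stationary, and the chain is a lifting.

Each travel state is left at rate $1/\varepsilon$, and every rest state starts a path at rate at least $1/T$. The endpoint of the first newly started path has law $\mu_k$ on the rest states, independently of its arrival time. This law is within $\varepsilon(n+1)/T$ of equilibrium, and remains so afterwards. From any initial state, the distance to equilibrium at time $3T/2$ is thus at most $e^{-3/2}+o(1)$ as $\varepsilon\to0$. Since $e^{-3/2}<1/4$, we get $\mathcal H_k^\star\le3\overline{\mathcal W}_k$. $\square$

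### C. Proof of Theorem 2

Route $\pi^{(r)}-\pi$ by the electrical flow. On $e=(i,j)$ it equals $\pi^{(r)}(g)-\pi(g)$, where $g=L^+(\delta_i-\delta_j)$ and $L^+$ is the pseudoinverse. The effective resistance $g^\top Lg$ is at most $1$, so $\operatorname{Var}_\pi g\le H/m$. Hence $\mathbb E|\phi_e|\le\sqrt{H/(mr)}$, and

$$\mathcal W_r\le\sqrt{|\mathcal E|H/(2r)}.$$

Averaging over $r$ proves the second bound in (5).

Next, $r(\pi^{(r)}-\pi)$ is a sum of $r$ independent centered vectors, so $r\mathcal W_r$ is nondecreasing by Jensen's inequality. This gives $\overline{\mathcal W}_k\le(1+\log k)\mathcal W_k$, which suffices if $k\le m$.

If $k>m$, apply (6) to a vertex of minimum degree to get $\mathcal W_k\ge c/\sqrt k$. The terms with $r\le k/(mH)$ contribute at most $1/\sqrt k$ to $\overline{\mathcal W}_k$, by the electrical bound. The others contribute at most $(1+\log(mH))\mathcal W_k$, by monotonicity. Lemma 6 finishes the proof. $\square$

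### D. Proof of Theorem 3

Choose an orthonormal basis $b_a$ of $U$. Put $\xi_a=b_a^\top u$ and $\partial_a=\partial/\partial\xi_a$, so that $\partial_a^*=\xi_a-\partial_a$ in $L^2(\hat\mu)$. Let $\Pi$ denote averaging over $u$.

View functions of $\eta$ as symmetric functions on $\mathcal V^k$ under $\pi^{\otimes k}$. Let $\Delta_k$ and $X_a$ be the sums, over all walkers, of $\Delta$ and of the one-walker operator

$$(X_a^{(1)}f)_i=\frac1{2\sqrt\lambda\,d_i}\sum_{e\ni i}\nabla_eb_a\,\nabla_ef .$$

This operator satisfies

$$\langle X_a^{(1)}f,g\rangle_\pi=\frac1{2m\sqrt\lambda}\sum_{e=(i,j)}\nabla_eb_a\,\nabla_ef\,(g_i+g_j). \tag{17}$$

Adding (17) with $f$ and $g$ exchanged gives $b_a^\top J(fg)/(m\sqrt\lambda)$. Summing over walkers and using $J\mathbf 1=0$, we find that $X_a+X_a^*$ is multiplication by $b_a^\top Jz$. The generator is therefore

$$\mathcal L=-\mathcal S+\beta\mathcal A,\qquad \mathcal A=\sum_a\big(\xi_aX_a-(b_a^\top Jz)\partial_a\big)=\sum_a\big(\partial_a^*X_a-\partial_aX_a^*\big). \tag{18}$$

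Here $-\mathcal S$ consists of the jumps at rates $w_e/d_i$ and the Ornstein–Uhlenbeck part of (11). It is symmetric. With $\zeta\sim\mu_{k-1}$, its form is

$$\mathcal D(F)=\frac km\sum_{e=(i,j)}\mathbb E\big[w_e\,(F(\zeta+\delta_i,u)-F(\zeta+\delta_j,u))^2\big]+\mathbb E\big[\nabla_uF^\top\Gamma\,\nabla_uF\big]. \tag{19}$$

The operator $\mathcal A$ is antisymmetric, and both operators annihilate constants. Thus $\hat\mu(\mathcal LF)=0$ for smooth compactly supported $F$. The process does not explode, because $z$ is bounded and (11) is linear. By Echeverría's theorem, for a well-posed martingale problem this identity implies that $\hat\mu$ is stationary [15, Theorem 4.9.17]. Since $\mathbb E(w_e+v_{e_i})=1$, the transition frequencies are those in (14), and the process is a lifting.

We will need that smooth compactly supported functions form a core. If $F\in L^2$ is orthogonal to their image under $1-\mathcal L$, then $F$ is smooth by elliptic regularity. Test against $\chi^2F$, where $\chi(u)$ is a cutoff at radius $s$ with gradient $O(1/s)$. Boundedness of $Jz$ gives $\|\chi F\|^2+\mathcal D(\chi F)=O(1/s)\|F\|^2$. Hence $F=0$, as required.

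Now let $\beta=1$, and write $B\mathbf y=Sf$. Computing the drift from (10) and (11), and comparing with (9), gives $\mathcal L(\mathbf y^\top\mathbf n)=-\mathbf y^\top K\mathbf n+N_{\mathbf y}$, where

$$N_{\mathbf y}=\sum_{e=(i,j)}\nabla_ef\Big[\frac{(z_i+z_j)\nabla_eu}{2\sqrt\lambda}-(w_e-1)\nabla_ez\Big]. \tag{20}$$

Each term is a centered function of $z$ times a centered function of $u$. So $N_{\mathbf y}$ is orthogonal to all affine functions.

We have $\operatorname{Cov}u\le I$ and $\operatorname{Cov}z\le D^{-1}$, so $\mathbb E(z_i\pm z_j)^2\le2$. The part of (20) that is odd in $u$ thus has variance at most $f^\top Lf/\lambda$. For the even part use $\operatorname{Var}(u^\top\Lambda u)\le2\operatorname{tr}\Lambda^2$, valid for symmetric $\Lambda$. This bounds its variance by $f^\top Lf/(4\lambda^2)$. Since $\lambda\ge1/2$ and $\mathbf y^\top K\mathbf y\ge f^\top Lf$, we get

$$\|N_{\mathbf y}\|^2\le\frac3{2\lambda}\,\mathbf y^\top K\mathbf y.$$

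Put $\mathbf y_s=e^{-sK^\top}\mathbf y$. Then $\int_0^t\mathbf y_s^\top K\mathbf y_s\,ds\le|\mathbf y|^2/2$. By Duhamel's formula, the left side of (12) is at most $\big(\int_0^t\|N_{\mathbf y_s}\|\,ds\big)^2\le3t|\mathbf y|^2/(4\lambda)$. $\square$

### E. Proof of Theorem 4

Put $T=1+1/\rho+2t_\star/k$ and $\mathcal D_0(F)=\langle F,\Delta_kF\rangle$. We split $\mathcal A$ into an explicit wave part and a remainder controlled by $\mathcal D_0$.

*Step 1: the wave part.* Let $\psi_p$ be orthonormal eigenfunctions of $\Delta$ in $\ell^2(\pi)$, with $\psi_0=\mathbf 1$. From $J=QS-S\Delta$ and $Q^2=2Q$ we get

$$J^\top J=D\Delta(2-\Delta),\qquad \Gamma J=J(\rho+\Delta).$$

We may thus include in our basis the vectors $b_p=J\psi_p/|J\psi_p|$ with $0<\omega_p<2$. They satisfy $\Gamma b_p=(\rho+\omega_p)b_p$.

Let $Y_a$ be the sum over walkers of $f\mapsto\pi(X_a^{(1)}f)\mathbf 1$, and put $Z_a=X_a-Y_a$. Split (18) accordingly as $\mathcal A=\mathcal A_Y+\mathcal A_Z$. By (17), the one-walker part of $Y_p$ sends $\psi_p$ to $\sqrt{\omega_p(2-\omega_p)/k}\,\psi_0$ and kills the other eigenfunctions. The remaining $Y_a$ vanish.

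Let $|\nu\rangle$ be the normalized symmetric product with $\nu_p$ factors $\psi_p$, where $\sum_p\nu_p=k$. These products form an orthonormal basis, and

$$\Delta_k|\nu\rangle=\sum_p\nu_p\omega_p\,|\nu\rangle,\qquad Y_p|\nu\rangle=\sqrt{\frac{\omega_p(2-\omega_p)\,\nu_p(\nu_0+1)}k}\ |\nu-\delta_p+\delta_0\rangle. \tag{21}$$

So $\mathcal M=\sum_pY_p^*Y_p$ is diagonal in this basis, and $(\Delta_k+\omega_p)Y_p=Y_p\Delta_k$.

Let $P$ project onto the functions of $\eta$ with $\Delta_k$-eigenvalues in $(0,1/T]$. For such $|\nu\rangle$, all occupied modes have $\omega_p\le1$, and $k-\nu_0\le H/T\le k/2$ by Lemma 6. Hence

$$\mathcal M\le2\Delta_k\ \text{ everywhere},\qquad \mathcal M\ge\Delta_k/2\ \text{ on the range of }P. \tag{22}$$

*Step 2: the remainder.* For functions $f$ and $g_a$ of $\eta$, we claim that

$$\Big|\sum_a\langle Z_af,g_a\rangle\Big|\le\sqrt{2t_\star/k}\ \mathcal D_0(f)^{1/2}\Big(\sum_a\mathcal D_0(g_a)\Big)^{1/2}. \tag{23}$$

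By conditioning on the other walkers and using Cauchy–Schwarz, it suffices to prove this for the one-walker operators. Put $\Psi_e=\sum_a\nabla_eb_a\,(g_a-\pi(g_a))$. By (17), the sum on the left is

$$\frac1{2m\sqrt\lambda}\sum_{e=(i,j)}\nabla_ef\,\big(\Psi_e(i)+\Psi_e(j)\big).$$

The definition of $t_\star$ and the inequality $\sum_e(\nabla_eu)^2\le2|u|^2$ give

$$\sum_e\big(\Psi_e(i)+\Psi_e(j)\big)^2\le4t_\star\sum_e\langle\Psi_e,\Delta\Psi_e\rangle_\pi\le8t_\star\sum_a\langle g_a,\Delta g_a\rangle_\pi.$$

Cauchy–Schwarz now proves (23).

Let $G$ have degree at most one in $u$. Let $F'$ be the projection of $F$ onto polynomials of degree at most two in $u$. Then

$$\langle\mathcal A_ZG,F\rangle=\sum_a\langle Z_aG,\partial_aF'\rangle-\sum_a\langle\partial_aG,Z_aF'\rangle .$$

Hermite expansion gives $\sum_a\mathcal D_0(\partial_aF')\le2\mathcal D_0(F)$ and $\sum_a\mathcal D_0(\partial_aG)\le\mathcal D_0(G)$. Applying (23) twice,

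$$|\langle\mathcal A_ZG,F\rangle|\le\tfrac52\sqrt{T\,\mathcal D_0(G)\,\mathcal D_0(F)}. \tag{24}$$

*Step 3: a corrector.* Let $F$ have mean zero and be, up to a constant, in the core. Write $\mathcal D=\mathcal D(F)$ and $g=PF$. Since $w_e\ge1/2$ and $\Gamma\ge\rho I$, (19) and the Gaussian Poincaré inequality give $\mathcal D\ge\mathcal D_0(F)/2+\rho\|F-\Pi F\|^2$. Consequently

$$\mathcal D_0(F)\le2\mathcal D,\qquad\|F-\Pi F\|^2\le T\mathcal D,\qquad\|F-g\|^2\le2T\mathcal D. \tag{25}$$

If $P=0$, the last inequality proves the theorem. Otherwise $\omega_1\le\rho$, so $\beta^2=\rho^2/\omega_1\ge\rho\ge1/T$. Define

$$G=RF=\sum_p\xi_pG_p,\qquad G_p=\beta^{-1}Y_p\mathcal M^{-1}PF.$$

By (21) and (22),

$$\|G\|^2\le\frac{2\|g\|^2}{\rho^2},\qquad \mathcal D_0(G)+\sum_p\omega_p\|G_p\|^2=\frac{\langle g,\Delta_k\mathcal M^{-1}g\rangle}{\beta^2}\le\frac{2\|g\|^2}{\beta^2}. \tag{26}$$

For any linear function $l$ of $u$, Gaussian fourth moments give $\mathbb E[w_el^2]\le2\,\mathbb El^2$. Therefore

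$$\mathcal D(G)\le2\mathcal D_0(G)+\sum_p(\rho+\omega_p)\|G_p\|^2\le6T\|g\|^2.$$

We also have $\beta\mathcal A_YG=-g+\beta\sum_p\partial_p^*Y_pG$. By (22) and Hermite expansion,

$$\Big|\sum_p\langle Y_pG,\partial_pF'\rangle\Big|\le2\,\mathcal D_0(G)^{1/2}\,\|F-\Pi F\|.$$

Expand $\langle\mathcal LF,G\rangle=-\langle F,(\mathcal S+\beta\mathcal A_Y+\beta\mathcal A_Z)G\rangle$, and use (24)–(26). We obtain

$$\langle\mathcal LF,RF\rangle\ge\|g\|^2-(\sqrt6+2\sqrt2+5)\sqrt{T\mathcal D}\,\|g\|\ge\tfrac12\|g\|^2-61\,T\mathcal D. \tag{27}$$

Next put $h=R^*F$, which lies in the range of $P$. Then $\mathcal A_Yh=\sum_p\xi_pY_ph$ has squared norm $\langle h,\mathcal Mh\rangle$, and

$$\langle h,\mathcal Mh\rangle=\beta^{-1}\langle F,\mathcal A_Yh\rangle\le\beta^{-1}\|F-\Pi F\|\,\langle h,\mathcal Mh\rangle^{1/2}.$$

So $\langle h,\mathcal Mh\rangle\le T\mathcal D/\beta^2$, and $\mathcal D(h)=\mathcal D_0(h)\le2T\mathcal D/\beta^2$. The same three-term expansion gives

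$$|\langle\mathcal LF,R^*F\rangle|\le(\sqrt2+1+5)\,T\mathcal D\le8\,T\mathcal D. \tag{28}$$

*Step 4: decay.* Set $V(F)=\|F\|^2-\langle RF,F\rangle/(70T)$. By (26),

$$|\langle RF,F\rangle|\le\sqrt2\,T\,\|g\|\,\|F-\Pi F\|\le T\|F\|^2,$$

so $V(F)$ lies between $\frac{69}{70}\|F\|^2$ and $\frac{71}{70}\|F\|^2$. By (25), (27) and (28), the derivative of $V$ in the direction $\mathcal LF$ is at most

$$-2\mathcal D-\frac{\|g\|^2/2-69\,T\mathcal D}{70T}\le-\mathcal D-\frac{\|g\|^2}{140T}\le-\frac{\|F\|^2}{140T}.$$

This bound extends from the core to the domain of $\mathcal L$. Thus $\|e^{t\mathcal L}F\|^2\le\frac{71}{69}e^{-t/(142T)}\|F\|^2$, which is below $e^{-2}\|F\|^2$ at $t=300T$. $\square$

### F. Proof of Corollary 5

(a) Lemma 6 gives $2t_\star/k\le4\sqrt{2H}$, and $H\ge1/2$. So (13) is at most $C\sqrt H$. For the lower bound, $\mathcal L\xi_1=-(\rho+\omega_1)\xi_1-b_1^\top Jz$, whence

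$$\|\mathcal L\xi_1\|^2=(\sqrt{\omega_1}+\omega_1)^2+\omega_1(2-\omega_1)\le6/H.$$

Since $\|e^{t\mathcal L}\xi_1-\xi_1\|\le t\|\mathcal L\xi_1\|$, the relaxation time is at least $(1-1/e)\sqrt{H/6}$.

(b) The barbell has diameter $3$, so $H\le t_\star\le3m$. The upper bound then follows from (13).

For the lower bound, consider the event that more than $k/2$ walkers are in the left clique. Its probability lies in $[1/4,1/2]$. By (14), any lifting leaves this event with frequency

$$\frac km\Pr\big[\mathrm{Bin}(k-1,\tfrac12)=\lfloor k/2\rfloor\big]\le\frac{\sqrt k}m.$$

If $t$ is the relaxation time, then in equilibrium the event holds at time $0$ and fails at time $t$ with probability at least $\frac3{16}(1-1/e)$. This probability is also at most $t\sqrt k/m$. Hence $t\ge|\mathcal E|/(5\sqrt k)$. $\square$
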